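# Matroid Auctions for a Risk Averse Seller: An Approximation Scheme with Lotteries, and Hardness of Approximation without Them

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who maximizes the expectation of a concave function of revenue and does not know how risk averse the buyers are. The buyers have independent, finitely supported values, and the sets of buyers that can be served form a matroid. All mechanisms are ex post individually rational and make no payments to buyers. For $k$ identical units, Bhalgat, Chakraborty and Khanna gave a $(1-1/e-\epsilon)$-approximation to the best deterministic truthful mechanism.

We first give a polynomial time approximation scheme for every matroid. The mechanism is randomized, and bidding truthfully is a dominant strategy for every buyer with a non-decreasing utility for money. It obtains a $(1-\epsilon)$ fraction of the seller's optimal expected utility over all mechanisms that are truthful for all risk averse buyers. No regularity assumption is needed.

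We next show that no such scheme exists for deterministic mechanisms unless P = NP, or for universally truthful mechanisms unless NP = RP, even when they compete only against their own class. This holds for graphic matroids, two-point distributions and one fixed utility function. Thus risk aversion of the seller creates a computational gap between deterministic and randomized auctions in a setting where Myerson's deterministic auction maximizes expected revenue.

## 1 Introduction

Under a matroid constraint, a risk neutral seller facing independent buyers has a simple optimal mechanism: run the greedy algorithm on ironed virtual values [M81]. A risk averse seller instead maximizes $\mathbf E[U(\text{revenue})]$ for a concave function $U$. Sundararajan and Yan [SY10] extended the virtual value approach to this objective for a single item, and observed that the argument fails once two buyers can pay. The best price for one buyer then depends on what the others pay, even when there is no competition.

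*Example.* Let $U(x)=\min\{x,4\}$, and suppose both of two buyers can be served. The first has value 0 or 3 and the second has value 1 or 4, with equal probabilities. If the first pays 3, the best price for the second is 1. If the first pays nothing, it is 4.

A mechanism is therefore a table of exponential size whose entries interact. We ask how well it can be optimized in polynomial time.

**Buyers of Unknown Risk Attitude:** Bhalgat, Chakraborty and Khanna [BCK11] pointed out that a seller can hardly know the buyers' utility functions. For this reason they studied DSIC mechanisms, by which they mean mechanisms that are truthful for every fixing of the random bits. We keep this usage. Their $(1-1/e-\epsilon)$-approximation for $k$ units is, to our knowledge, the best published guarantee for general distributions.

Dughmi and Peres [DP12] noted that a weaker requirement gives the same robustness. Call a mechanism *risk-robust* if truthful bidding maximizes a buyer's expected utility for every non-negative value, all bids of the others, and every non-decreasing concave utility function. They, and Hoefer, Kesselheim and Vöcking [HKV13], showed how to implement a given allocation rule in this sense. Those results do not optimize the seller's risk, which depends on the joint distribution of the payments. The mechanism of Eső and Futó [EF99] removes the seller's risk, but needs risk neutral buyers and is not ex post individually rational.

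Our first result is a $(1-\epsilon)$-approximation to the optimal risk-robust mechanism on every matroid (Theorem 1). The benchmark includes all DSIC mechanisms. It does not include mechanisms that are only Bayesian incentive compatible, or that are truthful only for particular buyer utilities. The running time is polynomial for each fixed $\epsilon$, with an exponent that is exponential in $\mathrm{poly}(1/\epsilon)$.

| Seller and constraint | Poly-time DSIC vs. optimal DSIC | Poly-time risk-robust vs. optimal risk-robust |
|---|---|---|
| Risk neutral, matroid | 1 [M81] | 1 [M81] |
| Risk averse, $k$ units | $1-1/e-\epsilon$ [BCK11] | $1-\epsilon$ [Theorem 1] |
| Risk averse, matroid | no scheme unless NP = RP [Theorem 2] | $1-\epsilon$ [Theorem 1] |

*Table 1: Approximation factors for independent values, with ex post individual rationality and no payments to buyers.*

**DSIC Mechanisms:** Our second result is that the optimal DSIC mechanism is NP-hard to approximate within some constant factor, already on graphic matroids (Theorem 2). A gap of this kind between deterministic and randomized auctions was known for expected revenue with *correlated* values [PP11, DFK11]. Here the values are independent, and the hardness comes from the seller's utility. We do not decide whether DSIC mechanisms admit an approximation scheme in the special case of $k$ units.

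### 1.1 Overview of Techniques

In a risk-robust mechanism, each buyer faces a random price whose distribution does not depend on his bid. The correlation between different buyers' prices may depend on all bids. The optimum is thus a linear program of exponential size. We run gradient descent [Z03] on a Lagrangian of this program without ever writing it down. One step passes information only between bid vectors that differ in one coordinate. So a constant number of steps can be simulated around the submitted bids, as in the simulation of distributed algorithms by Parnas and Ron [PR07].

A constant number of steps suffices under two conditions, and most of the work goes into securing them.

First, the sum of what the buyers are worth separately must be comparable to the optimum. We keep only a maximum weight union of $1/\epsilon$ independent sets and condition on the discarded bids, in the spirit of Ronen's lookahead auction [R01]. We then linearize $U$ near zero.

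Second, each buyer must have a constant number of prices. Rounding alone does not achieve this, since a buyer may be worth about the same at arbitrarily many scales. We build nested sets of prices and find a layer that the optimum hardly uses. The prices in that layer then replace all the omitted ones. Buyers rarely accept these prices, so a contention resolution argument, in the style of [CVZ14], makes room for them in the matroid.

For hardness, two large buyers put the seller at one of three wealth levels, and a different part of a graph is profitable at each level. A large buyer's price cannot depend on his own bid. This ties together the forests chosen at the three levels, which lets them encode a formula. Three scenarios also cause hardness on graphic matroids in a two-stage selection problem without incentives [TS27].

**Organization:** Section 2 gives the model. Section 3 presents the approximation scheme and Section 4 the hardness result. Auxiliary lemmas are proved in the appendix.

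## 2 Preliminaries

**Matroid Auctions:** The $n$ buyers are the elements of a matroid with rank function $r$, given by an independence oracle. Buyers who can never be served are deleted. The values $v_i\ge0$ are independent, with finite supports $V_i$. Values and probabilities are rational and listed explicitly. Let $q_i(p)=\Pr[v_i\ge p]$.

An *outcome* is a set of *sales* $(i,p)$ to distinct buyers who form an independent set, where each price $p$ lies between zero and the buyer's bid. Buyers who are not served pay nothing. A mechanism maps bids in $[0,\infty)^n$ to random outcomes.

**Seller's Utility:** The function $U$ is concave and non-decreasing on $[0,\infty)$, with $U(0)=0$. It is given by an oracle that returns rational values of polynomial length. We write $U(\mathcal M)$ for the expected utility of the revenue of $\mathcal M$. We often use
$$U(x+y)\le U(x)+U(y),\qquad U(\theta x)\ge\theta\,U(x)\quad(0\le\theta\le1).\tag{1}$$

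**Lottery Rules:** A *rule* maps each $v\in\prod_iV_i$ to a random outcome in which buyer $i$'s price lies in $V_i$. Let $y_{i,p}(v)$ be the probability of the sale $(i,p)$. In a *lottery rule*, $y_{i,p}(v)$ has the same value $\mu_i(p\mid v_{-i})$ for all $v_i\ge p$. Taking $v_i=\max V_i$ shows that $\sum_p\mu_i(p\mid v_{-i})\le1$.

The next lemma, proved in the appendix, lets us work only with lottery rules. Its first half is the familiar random threshold price (cf. [HKV13]).

**Lemma 2.1.** *Every lottery rule extends to a mechanism that is truthful for all non-decreasing buyer utilities. Conversely, for every risk-robust mechanism there is a lottery rule with at least the same expected utility.*

Let $\mathrm{OPT}$ be the expected utility of the best lottery rule. Any rule becomes a lottery rule by *thinning*, which keeps a sale $(i,p)$ at $v$ with probability
$$\min_{a\in V_i,\ a\ge p}y_{i,p}(a,v_{-i})\,\big/\,y_{i,p}(v).$$

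**Load and Potential:** The *load* of a random set of sales is the expected sum of $U(p)$ over them. By (1), cancelling sales loses at most their load. Define the *potential* $\Phi$ by
$$\Phi_i=\max_{p\in V_i}q_i(p)U(p),\qquad\Phi=\sum_i\Phi_i.$$
In a lottery rule, the sales to $i$ have load at most $\Phi_i$, even conditioned on $v_{-i}$. In particular, $\mathrm{OPT}\le\Phi$.

**Sparse Sets:** A set is *$K$-sparse* if it can be partitioned into $K$ independent sets. An instance is $K$-sparse if its set of buyers is. We use three facts from the theory of matroid union [S03, Chapter 42]. The $K$-sparse sets are the independent sets of a matroid. They can be recognized in polynomial time. A set $X$ is $K$-sparse if and only if $|Y|\le K\,r(Y)$ for all $Y\subseteq X$.

## 3 Risk Averse Seller: Risk-Robust Mechanisms for Matroid Auctions

**Theorem 1.** *Fix $\epsilon>0$. For every matroid, all independent finitely supported values and every utility $U$ as in Section 2, there is a polynomial time randomized mechanism whose expected utility is at least $1-\epsilon$ times that of every risk-robust mechanism. It is truthful for all non-decreasing buyer utilities, is ex post individually rational, and makes no payments to buyers.*

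Section 3.1 reduces the problem to instances with $\Phi=O_\epsilon(\mathrm{OPT})$. Section 3.2 solves such instances, using a structural lemma that is proved in Section 3.3. We aim for a factor $1-O(\epsilon)$, and assume that $K=1/\epsilon$ is an integer, at least 20.

### 3.1 Reduction to Sparse Instances of Bounded Potential

Rank the buyers by value, breaking ties by index. The *finalists* $B(v)$ form the greedy basis of the matroid of $K$-sparse sets. Given a basis $B$ of that matroid and $j\notin B$, let $C_j$ be the unique circuit of that matroid in $B+j$.

We have $B(v)=B$ exactly when every $j\notin B$ ranks last in $C_j$. So fixing $B(v)$ and the values of the non-finalists defines a *box*: a set of profiles given by conditions $v_i\ge t_i$ for $i\in B$, with $t_i\in V_i$. Moreover,
$$t_i\ge v_j\quad\text{whenever }i\in C_j-j.\tag{2}$$
The boxes partition the profiles. Conditioning on a box gives a $K$-sparse instance on the finalists, with independent values.

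**Lemma 3.1.** *Using an arbitrary lottery rule on each box gives a lottery rule for the original instance. The expectation, over boxes, of the optimum of the box instance is at least $(1-1/K)\mathrm{OPT}$.*

**Proof:** Fix $v_{-i}$. When $i$ is a finalist, the other finalists form the greedy basis after contracting $i$, and this does not depend on $v_i$. So all values that make $i$ a finalist lead to the same box. These are the values $v_i\ge t_i$, and he is not served at lower values. This proves the first claim.

For the second claim, fix a box and partition $B$ into independent sets $B_1,\dots,B_K$. Since $C_j$ is a minimal set that is not $K$-sparse, $|C_j|>K\,r(C_j)$. The $K$ independent sets $C_j\cap B_k$ partition $C_j-j$. Hence each has size $r(C_j)$ and spans $j$.

Choose $k$ uniformly. Replace the bids of $B_k$ by new samples from the box distribution, run an optimal lottery rule of the original instance, and cancel its sales to $B_k$.

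Now replace the served non-finalists one at a time. If $I$ is the current served set and $j\in I\setminus B$, then $I-j$ does not span $j$. So it fails to span some $i\in C_j\cap B_k$. Replace $j$ by $i$ and charge $t_i$. By (2), the revenue does not fall. Finally, raise every price below $t_i$ to $t_i$.

For each $k$ this is a lottery rule on the box, because the bids of $B_k$ are ignored. Let $R$ be the revenue of the optimal rule in this experiment, and $R_k$ the part paid by $B_k$. The profile given to that rule is independent of $k$. By (1), $\frac1K\sum_kU(R-R_k)\ge(1-1/K)U(R)$. Averaging over boxes proves the claim. ∎

In a sparse instance, rarely arriving buyers can be added to any independent set at little cost. We use this both to bound the potential and in Section 3.3. The next two lemmas are proved in the appendix.

**Lemma 3.2.** *In a $K$-sparse instance, let $I$ be independent. Let $D$ contain each buyer independently with probability at most $\eta\le1/(2K)$, and put $\gamma=2K\eta$. There is a random independent set $S$, jointly distributed with $D$, such that*
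$$\Pr[i\in S\cap D]=(1-\gamma)\Pr[i\in D]\quad\text{for all }i,$$
$$\Pr[i\in S\setminus D]=(1-\gamma)\Pr[i\notin D]\quad\text{for all }i\in I.$$

**Lemma 3.3.** *For a $K$-sparse instance, one can compute in polynomial time a concave non-decreasing function $\hat U$ with $0\le\hat U\le U$. Under $\hat U$, the optimum is at least $(1-12\epsilon)\mathrm{OPT}$ and the potential is at most $96\epsilon^{-3}\mathrm{OPT}$. Here $\mathrm{OPT}$ is the optimum under $U$.*

### 3.2 Algorithm to Compute a $(1-\epsilon)$-Approximate Mechanism

We can now afford an additive error of $O(\delta\Phi)$ for a small constant $\delta$. Throughout, $1/\delta\ge2$ is an integer. The following is our main structural lemma.

**Lemma 3.4.** *There is a constant $m=m(K,\delta)$ with the following property. For every $K$-sparse instance, one can compute in polynomial time sets $P_i\subseteq V_i$, with $\min V_i\in P_i$ and $|P_i|\le m$, such that some lottery rule using only these prices has expected utility at least $\mathrm{OPT}-10\delta\Phi$.*

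We also need a subroutine for a single profile. It is a variant of the parametric method of Ravi and Goemans [RG96], and is proved in the appendix.

**Lemma 3.5.** *Fix $\beta>0$. Given a matroid whose elements have prices $p_e\ge0$ and weights $c_e$ of either sign, a deterministic polynomial time algorithm finds an independent set $S$ that maximizes $U(p(S))+c(S)$ up to an additive error of $\beta\sum_e|c_e|$.*

**Lemma 3.6.** *Fix $m$ and $\delta$. If all supports have size at most $m$, there is a lottery rule with expected utility at least $\mathrm{OPT}-4\delta\Phi$ that can be executed on any profile in polynomial time.*

**Proof:** An *offer* is a triple $e=(i,v_{-i},p)$ with $p\in V_i$. Its weight is $w_e=\Pr[v_{-i}]\,q_i(p)U(p)$, so $\sum_ew_e\le m\Phi$. Let $\Delta_e$ be the simplex of distributions on $\{a\in V_i:a\ge p\}$. Let $\rho_e\in\Delta_e$ be the law of $v_i$ given $v_i\ge p$.

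For a rule $\mathcal A$, write $y_e=(y_{i,p}(a,v_{-i}))_{a\ge p}$. For $\sigma\in\prod_e\Delta_e$, define
$$\mathcal L(\mathcal A,\sigma)=U(\mathcal A)+\sum_ew_e\langle\sigma_e-\rho_e,\,y_e\rangle.$$
This function has three properties.

(a) If $\mathcal A$ is a lottery rule, each $y_e$ is a constant vector. So $\mathcal L(\mathcal A,\sigma)=U(\mathcal A)$ for every $\sigma$.

(b) Thinning $\mathcal A$ cancels load $\sum_ew_e\big(\langle\rho_e,y_e\rangle-\min_ay_e(a)\big)$. So the thinned rule has expected utility at least $\min_\sigma\mathcal L(\mathcal A,\sigma)$.

(c) For fixed $\sigma$, maximization over $\mathcal A$ separates across profiles. At $v$, we maximize the utility of the revenue plus a term
$$c_{i,p}(v)=w_e\big(\sigma_e(v_i)-\rho_e(v_i)\big)/\Pr[v]$$
for each sale $(i,p)$ made. The possible sales form a matroid in which the sales to one buyer are parallel. Also $\mathbf E_v\sum_{i,\,p\le v_i}|c_{i,p}(v)|\le2m\Phi$. Applying Lemma 3.5 at every profile with $\beta=\delta/m$, and using (a), gives a deterministic rule with $\mathcal L(\mathcal A,\sigma)\ge\mathrm{OPT}-2\delta\Phi$.

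Set $T=m^3/\delta^2$, $\alpha=\delta/m^2$ and $\sigma^1=\rho$. For $t=1,\dots,T$, let $\mathcal A^t$ be the rule that (c) gives for $\sigma^t$. Let $\sigma_e^{t+1}$ be the Euclidean projection of $\sigma_e^t-\alpha y_e^t$ onto $\Delta_e$. For every $\sigma_e\in\Delta_e$,
$$\|\sigma_e^{t+1}-\sigma_e\|^2\le\|\sigma_e^t-\sigma_e\|^2-2\alpha\langle\sigma_e^t-\sigma_e,y_e^t\rangle+\alpha^2m.$$
Summing over $t$ gives
$$\frac1T\sum_t\langle\sigma_e^t-\sigma_e,y_e^t\rangle\le\frac1{\alpha T}+\frac{\alpha m}2\le\frac{2\delta}m.$$
Let $\bar{\mathcal A}$ run $\mathcal A^t$ for a uniformly random $t$. For every $\sigma$,
$$\mathcal L(\bar{\mathcal A},\sigma)\ge\frac1T\sum_t\mathcal L(\mathcal A^t,\sigma^t)-2\delta\Phi\ge\mathrm{OPT}-4\delta\Phi.$$
By (b), thinning $\bar{\mathcal A}$ gives a lottery rule with the required utility.

To execute it, observe that $\mathcal A^t(v)$ is determined by the outcomes of earlier rounds at profiles within Hamming distance one of $v$. Thinning at $v$ also needs only those profiles. It therefore suffices to compute $\mathcal A^t$, for $t=1,\dots,T$ in turn, on the ball of radius $T-t+1$ around $v$. This takes at most $T(nm)^T$ calls to Lemma 3.5. All numbers are rational and have polynomial length, since $m$ and $T$ are constants. The subroutine is deterministic, so executions at different profiles refer to the same rule. ∎

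**Algorithm:** Set $\delta=\epsilon^4$. Given a profile:

1. Compute the finalists and their box. Each $t_i$ is found by trying all values in $V_i$.
2. For the box instance, compute $\hat U$ by Lemma 3.3. Then compute the sets $P_i$ by Lemma 3.4, with utility $\hat U$.
3. Round each finalist's bid and distribution down to $P_i$. Execute the rule of Lemma 3.6 for the rounded instance, with utility $\hat U$.

**Proof of Theorem 1:** For $p\in P_i$, rounding does not change whether $v_i\ge p$. So a lottery rule for the rounded instance is a lottery rule for the box. Lemmas 3.1 and 2.1 then give truthfulness.

Conversely, the rule of Lemma 3.4 can be simulated on the rounded instance by resampling each value conditioned on its rounded value. The simulation is a lottery rule with the same expected utility. Rounding does not increase the potential. On each box we therefore obtain at least a fraction
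$$1-12\epsilon-14\delta\cdot96\epsilon^{-3}=1-O(\epsilon)$$
of its optimum, where we use $U\ge\hat U$. Lemmas 3.1 and 2.1 finish the proof, after rescaling $\epsilon$. ∎

### 3.3 Proof of Lemma 3.4

We may assume $\Phi>0$. For an integer $\ell$, put
$$L=\ell/\delta,\qquad\eta=(1-\delta)^\ell,\qquad\gamma=2K\eta,\qquad m=m_0(2\ell+L+1)^{1/\delta},$$
where $m_0=4+\lceil5\delta^{-1}\ln\delta^{-1}\rceil$. Since $m$ grows polynomially in $\ell$ and $\eta$ decays exponentially, we can fix $\ell$ so that $2m\gamma\le\delta$. In particular, $\eta\le\delta/(2K)$. One can take $\ell=\mathrm{poly}(1/\delta,\log K)$.

**A Grid of Prices:** Build a grid for buyer $i$, starting from $\max V_i$. After adding $p'$, add the largest $p\in V_i$ with $(1-\delta)q_i(p)>q_i(p')$, as long as one exists. Finally add $\min V_i$. Every upward step of the grid, except possibly the lowest, multiplies $q_i$ by at most $1-\delta$. Rounding a price up to the grid multiplies $q_i$ by at least $1-\delta$.

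Call a number $p$ *small* if $U(p)\le\delta^3\Phi$, and *huge* if $U(p)>\Phi/\delta$. We modify an optimal lottery rule in three steps. Each step preserves the lottery property and loses at most $\delta\Phi$.

1. Round all prices up to the grid, cancelling sales that are no longer affordable.
2. Cancel all sales $(i,p)$ with $q_i(p)U(p)<\delta\Phi_i$.
3. Cancel the sale to $i$ whenever another buyer has a huge value. Buyer $j$ has a huge value with probability at most $\delta\Phi_j/\Phi$, so this cancels load at most $\delta\Phi$.

After step 3, a buyer with a huge value is the only one who can be served. Given $v_{-i}$, a huge price $p$ thus contributes exactly $\mu_i(p\mid v_{-i})q_i(p)U(p)$ to the expected utility. So we can move all of buyer $i$'s probability on huge prices to a huge grid price maximizing $q_i(p)U(p)$. This keeps feasibility and loses nothing.

Let $P_i^0$ consist of $\min V_i$, this huge price if there is one, and all grid prices that are neither small nor huge and satisfy $q_i(p)U(p)\ge\delta\Phi_i$. Prices of the last kind have
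$$\delta^2\Phi_i/\Phi\le q_i(p)\le\delta^{-3}\Phi_i/\Phi,$$
so $|P_i^0|\le m_0$. Every price still in use is small or lies in $P_i^0$.

**Nested Price Sets:** The *window* of a grid price $p$ is the interval $[p,p')$, where $p'$ is $\ell$ grid steps above $p$. If there is no such grid price, take $p'=\infty$. Each value lies in at most $\ell$ windows. Put
$$\mathrm{rev}_i(p)=p\cdot\Pr[v_i\text{ lies in the window of }p].$$

A set $P_i^t$ cuts $V_i$ into *cells*. Each cell starts at a member of $P_i^t$ and ends just before the next one, if any. A small grid price is *interior* if it is more than $\ell$ steps from every member of $P_i^t$. Its window then lies inside its cell.

In each cell, call the $L$ interior prices with largest $\mathrm{rev}_i$ *fresh*, or all of them if there are fewer than $L$. Call the other interior prices *spare*. Let $P_i^{t+1}$ consist of the fresh prices and all grid prices within $\ell$ steps of $P_i^t$. We output $P_i=P_i^{1/\delta}$, which has size at most $m$. This construction does not use the optimal rule.

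The total load of our rule is at most $\Phi$. So for some $t<1/\delta$, the sales $(i,p)$ with $p\in P_i^{t+1}\setminus P_i^t$ have total load at most $\delta\Phi$. Cancel them and call the resulting lottery rule $\mathcal M$. Then
$$U(\mathcal M)\ge\mathrm{OPT}-4\delta\Phi.$$
Fix this $t$, and call the prices in $P_i^t$ *old*. The rule $\mathcal M$ uses only old and spare prices. It remains to replace spare prices by fresh ones.

**New Price Distributions:** Let $s_i$ be the cell of $v_i$. Average buyer $i$'s price distribution under $\mathcal M$ over $v_{-i}$, conditioned on $s_{-i}$. Then, in each cell that has spare prices, spread their total probability uniformly over the $L$ fresh prices of that cell. Call the result $\mu_i'$. It depends only on $s_{-i}$, and it gives each fresh price probability at most $1/L$.

Given $s$, draw a second profile $\tilde v$ from the same cells, independently of $v$, and run $\mathcal M$ on it. Call this the *simulation*. Let $A$ be its revenue from old prices. Let $Y$ be its revenue from spare prices whose windows contain the buyer's value $\tilde v_i$. The remaining sales have load at most $\eta\Phi$, so
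$$\mathbf E\,U(A+Y)\ge\mathrm{OPT}-5\delta\Phi.\tag{3}$$
A fresh price has at least the $\mathrm{rev}_i$ of every spare price in its cell. Hence
$$\mathbf E[Y\mid s]\le Z:=\sum_i\ \sum_{p\text{ fresh in }s_i}\frac{\mu_i'(p)\,\mathrm{rev}_i(p)}{\Pr[s_i]}.$$

We will collect the revenue $Z$ mainly when $A$ is low. The next lemma, proved in the appendix, shows that a bounded multiplier suffices.

**Lemma 3.7.** *Let $A,Y\ge0$ be finitely supported random variables with $\mathbf EY\le Z$. There is a function $\xi$ of $A$ with $0\le\xi\le1/\delta$ and $\mathbf E\xi=1$ such that $\mathbf E\,U(A+\xi Z)\ge(1-\delta)\,\mathbf E\,U(A+Y)$.*

We apply this lemma conditioned on each $s$.

**Proposals:** We first define tentative sales, called *proposals*, without regard to feasibility. From the simulation, retain the sales at old prices. Also retain each sale to $i$ at a spare price in a cell below $s_i$, changing its price to a uniformly random fresh price of that cell. Let $I$ be the independent set of buyers with a retained sale.

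Let $D$ be the set of buyers whose true value $v_i$ is at least some fresh price of their own cell. If that cell is $[p_0,p_1)$ and $p$ is its lowest fresh price, then
$$\Pr[i\in D\mid s]=\frac{q_i(p)-q_i(p_1)}{q_i(p_0)-q_i(p_1)}\le\frac{q_i(p)}{q_i(p_0)}\le\eta.$$
Given $s$, these events are independent of each other and of the simulation.

A buyer outside $D$ proposes his retained sale, if he has one. For $i\in D$, call a fresh price *tight* if its window contains $v_i$. Let $\theta\le\ell/L=\delta$ be the total $\mu_i'$-probability of the tight prices. Using independent coins, buyer $i$ proposes

- each tight price $p$ with probability $\xi\,\mu_i'(p)$;
- each other price $p\le v_i$ with probability $\mu_i'(p)\,(1-\xi\theta)/(1-\theta)$.

Since $\xi\theta\le1$, these probabilities are non-negative and sum to at most one. Now fix $v$ and average over the simulation, using $\mathbf E[\xi\mid s]=1$. Whether or not $i\in D$, he proposes each price $p\le v_i$ with probability exactly $\mu_i'(p)$.

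Let $W$ be the total of the proposals at tight prices. Let $z$ be the largest fresh price of any buyer, or zero if there is none. Conditioned on $s$ and the simulation, $W$ is a sum of independent variables in $[0,z]$ with total mean $\xi Z$. Put $x=A+\xi Z$.

If $x\le z/\delta^2$, then $U(x)\le\delta\Phi$, because $z$ is small. Otherwise $\mathbf E|A+W-x|\le\sqrt{zx}\le\delta x$, and (1) gives $\mathbf E\,U(A+W)\ge(1-\delta)U(x)$. In both cases,
$$\mathbf E\,U(A+W)\ge(1-\delta)U(A+\xi Z)-\delta\Phi.$$

The proposals include everything counted in $A+W$, except for the simulation's old sales to buyers in $D$. Those have load at most $\eta\Phi$. Combining this with Lemma 3.7, (3) and $\mathbf E\,U(A+Y)\le\Phi$, the proposals have expected utility at least $\mathrm{OPT}-9\delta\Phi$.

**Restoring Feasibility:** Given $s$, $I$ and $D$, draw $S$ as in Lemma 3.2, and execute the proposals of the buyers in $S$. This is a feasible rule. Let $\varphi_{i,p}(v)$ be the probability that $i$ proposes $p$ and is not in $S$. A proposing buyer lies in $I\cup D$. So for every fixed $a\in V_i$, Lemma 3.2 gives
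$$\mathbf E_{v_{-i}}\sum_p\varphi_{i,p}(a,v_{-i})\le\gamma.$$

Thin this rule. The resulting lottery rule makes the sale $(i,p)$, for $p\le v_i$, with probability $\mu_i'(p)-\max_a\varphi_{i,p}(a,v_{-i})$.

The construction uses $v_i$ only through comparisons with the prices in $P_i^{t+1}$ and the ends of their windows. These comparisons split $V_i$ into at most $2m$ classes. Bounding the maximum by a sum over one representative of each class, the proposals that are not executed have load at most
$$\sum_i\Phi_i\ \mathbf E_{v_{-i}}\sum_p\max_a\varphi_{i,p}(a,v_{-i})\le2m\gamma\,\Phi\le\delta\Phi.$$
We have obtained a lottery rule that uses only old and fresh prices and has expected utility at least $\mathrm{OPT}-10\delta\Phi$. ∎

## 4 Risk Averse Seller: Hardness of DSIC Mechanisms

In this section, $U$ is the piecewise linear function with $U(0)=0$ and slope $1$ on $[0,2]$, slope $1/2$ on $[2,104]$, slope $1/8$ on $[104,208]$, and slope $0$ afterwards. Its maximum is 66.

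**Theorem 2.** *There is an absolute constant $\epsilon_0>0$ such that the following holds for this $U$, graphic matroids, and independent values with two-point supports. It is NP-hard to approximate the optimal expected utility of a DSIC mechanism within a factor $1-\epsilon_0$. A polynomial time DSIC mechanism that achieves this factor implies P = NP if it is deterministic, and NP = RP if it is randomized.*

We reduce from 3SAT-5, in which every clause has three literals and every variable occurs five times. For some constant $c>0$, it is NP-hard to distinguish satisfiable formulas from *negative* ones, in which every assignment violates at least a $c$ fraction of the clauses [F98].

Give each of the $N$ occurrences its own variable. For the five copies $x_1,\dots,x_5$ of an original variable, form the *consistency pairs* $\{x_k,\neg x_{k+1}\}$, with indices modulo 5. A pair is violated if both its literals are true. These $N$ pairs partition the $2N$ literals, and the five copies agree if none of their pairs is violated.

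An assignment that violates $d$ clauses and pairs in total yields an assignment of the original formula that violates at most $5d$ clauses. So $d\ge cN/15$ for a negative formula.

**The Instance:** The graph has a root and one vertex per literal. A *literal edge* joins each literal to the root. There are also three forests of *connectors*:

- Level 0 has a two-edge path through the literals of each clause. It also has an edge to the root from each literal that appears in no clause.
- Level 1 joins each literal to its negation.
- Level 2 joins the two literals of each consistency pair.

These fewer than $6N$ edges are the *minor* buyers. Two further isolated edges are the *major* buyers, each with value 1 or 100 with equal probability. The *state* $s\in\{0,1\}^2$ records which major buyers have the high value, and $|s|$ is their number. Write $s\to s'$ if $s'$ is obtained from $s$ by raising one coordinate.

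Let $(\lambda_0,\lambda_1,\lambda_2)=(1,\frac12,\frac18)$. Then
$$U(100k+x)=U(100k)+\lambda_kx\qquad(k=0,1,2,\quad0\le x\le2).\tag{4}$$

Let $\tau=\beta/N$ for a small absolute constant $\beta$. Minor buyer $j$ has a low value $a_j\tau$ and a high value $H_j$, with $\Pr[\text{high}]/\Pr[\text{low}]=\kappa_j\tau$. The table gives these parameters and the quantities
$$\omega_j(k)=\lambda_ka_j-\kappa_j\big(U(100k+H_j)-U(100k)\big).$$

| Buyer | $a_j$ | $H_j$ | $\kappa_j$ | $\omega_j(0)$ | $\omega_j(1)$ | $\omega_j(2)$ |
|---|---|---|---|---|---|---|
| level 0 connector | 700 | 4 | 200 | 100 | −50 | −12.5 |
| level 1 connector | 1300 | 12 | 200 | −100 | 50 | −37.5 |
| level 2 connector | 2000 | 36 | 200 | −1800 | −200 | 50 |
| literal edge | 100 | 300 | 1 | 34 | 35 | 11.5 |

Let $\pi$ be the probability that all minor buyers are low. For small $\beta$, we have $\pi\ge1/2$ and the low values sum to at most 1.

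Let $\Lambda$ be the set of literal edges. For a family $I=(I_s)$ of four forests of minor buyers, define
$$F(I)=\sum_s\sum_{j\in I_s}\omega_j(|s|)+\sum_{s\to s'}\lambda_{|s|}\,\big|\Lambda\cap(I_s\setminus I_{s'})\big|.$$
Define also the constant
$$\Gamma=\sum_s\Big(U(100|s|)+\sum_j\kappa_j\tau\,U(100|s|+H_j)\Big).$$

**Lemma 4.1.** *For a deterministic DSIC mechanism $\mathcal M$, let $I_s$ be the set of minor buyers served in state $s$ when all minor buyers are low. Then*
$$\frac4\pi\,U(\mathcal M)\le\Gamma+\tau F(I)+O(\beta^2),$$
*with an absolute implied constant. Conversely, for every family $I$ of forests, some deterministic DSIC mechanism has $\frac4\pi U(\mathcal M)\ge\Gamma+\tau F(I)$.*

**Proof:** A buyer who is served at his low value pays at most that value when he is high and the other bids are unchanged. Fix the minor bids and a step $s\to s'$. The payments of the changing major buyer at $(s,s')$ are then bounded by $(1,1)$ or by $(0,100)$. Call these the low and the high pricing.

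Switching from the low to the high pricing loses at most 1 in utility at $s$. If the other revenue at $s'$ is at most 136, it gains at least $U(236)-U(137)>1$ there. The states are equally likely, so the high pricing is better in that case. We now bound the utility, summed over the four states, in each of four cases.

*All minor buyers are low.* The high pricing is best on every step. By (4), the sum is at most
$$\sum_s\Big(U(100|s|)+\lambda_{|s|}\sum_{j\in I_s}a_j\tau\Big).$$

*Only a connector $j$ is high.* This has probability $\pi\kappa_j\tau$. In state $s$, the minor buyers pay at most $H_j\mathbf 1[j\notin I_s]+O(\beta)$. As $U$ has slope at most 1, the last term adds only $O(\beta)$ to the utility. Since $H_j\le36$, the high pricing is again best. Up to $O(\beta)$, the sum is at most
$$\sum_sU\big(100|s|+H_j\mathbf 1[j\notin I_s]\big).\tag{5}$$

*Only a literal edge $j$ is high.* This has probability $\pi\tau$. Use the same bound on the minor payments, and consider a step $s\to s'$. If $j\in I_{s'}$, the high pricing is best. If $j\notin I_{s'}$, the bound on the utility at $s'$ is 66 under either pricing, so the low pricing is best. It adds one unit of revenue at $s$, which matters only if $j\in I_s$. By (4), the sum is at most (5) plus
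$$\sum_{s\to s'}\lambda_{|s|}\mathbf 1[j\in I_s\setminus I_{s'}],$$
again up to $O(\beta)$.

*At least two minor buyers are high.* This has probability $O(\beta^2)$, and $U\le66$.

Adding the four cases gives the upper bound.

For the converse, offer minor buyer $j$ an infinite price if another minor buyer bids high. Otherwise offer him $a_j\tau$ if $j\in I_s$, and $H_j$ if not. Give the major buyers the pricings found above, and infinite prices if two minor buyers bid high. Bids outside the supports count as low when setting other buyers' prices.

No price depends on the buyer's own bid. The served minor buyers form a subset of some $I_s$ or a single edge, so the mechanism is feasible. It attains each of the displayed bounds. ∎

**Lemma 4.2.** *There is an efficiently computable number $F^*$ such that $\max_IF(I)=F^*$ for a satisfiable formula, and $\max_IF(I)\le F^*-cN/15$ for a negative one.*

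**Proof:** Consider a maximizer $I$. Adding or deleting one literal edge in one forest changes the second sum of $F$ by at most 2. The table now forces three properties.

- $I_s$ has no connector of a level other than $|s|$, since deleting it would increase $F$.
- $I_s$ has every connector of level $|s|$. Otherwise add one. If this creates a cycle, the cycle contains a literal edge, which we delete. The gain is at least $50-35-2>0$.
- No literal edge can be added to $I_s$, since that would gain at least $11.5-2$.

So the literal edges in $I_{00}$ are exactly one from each clause. Those in $I_{11}$ are one from each consistency pair. Those in $I_{01}$, and those in $I_{10}$, are one from each complementary pair. Every such choice gives forests, and all choices give the same value $F_0$ to the first sum of $F$.

For $s\in\{01,10\}$, declare a literal true if its edge is not in $I_s$. The two steps that involve $s$ contribute
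$$|\Lambda\cap(I_{00}\setminus I_s)|+\tfrac12|\Lambda\cap(I_s\setminus I_{11})|.$$
The first set contains at most one literal from each clause, and that literal is true. The second contains at most one literal from each consistency pair, and that literal is false. If the assignment violates $d$ constraints, the contribution is therefore at most $N/3+N/2-d/2$.

If the formula is satisfiable, use one satisfying assignment for both middle states. Put a true literal of each clause in $I_{00}$, and leave a false literal of each pair out of $I_{11}$. Both contributions then equal $5N/6$. The lemma follows with $F^*=F_0+5N/3$. ∎

**Proof of Theorem 2:** A randomized DSIC mechanism is a distribution over deterministic ones, so the two classes have the same optimum. By the two lemmas, $4/\pi$ times this optimum is at least $\Gamma+\tau F^*$ for a satisfiable formula. For a negative formula it is at most $\Gamma+\tau F^*-c\beta/15+O(\beta^2)$.

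Choose $\beta$ so that the error term is at most $c\beta/60$. Choose $\epsilon_0$ so that $8\cdot66\,\epsilon_0\le c\beta/60$. Since $U\le66$ and $4/\pi\le8$, a $(1-\epsilon_0)$-approximation of the optimum distinguishes the two cases.

Now suppose that a polynomial time DSIC mechanism achieves the factor $1-\epsilon_0$. Run it, with the same random bits, on the four profiles in which all minor buyers are low. Accept if the resulting forests have $F(I)>F^*-cN/15$.

A negative formula is never accepted. For a satisfiable formula, Lemma 4.1 applies to each fixing of the random bits and gives $\mathbf E[F^*-F(I)]\le cN/30$. Since $F(I)\le F^*$, Markov's inequality shows that we accept with probability at least $1/2$. A deterministic mechanism makes this test deterministic. ∎

## A Omitted Proofs from Sections 2 and 3

**Proof of Lemma 2.1.** Given a lottery rule, round bids down to the supports. Treat a bid below $\min V_i$ as $\min V_i$, and cancel that buyer's sale. In distribution, each buyer then faces a random price that is independent of his bid, and he buys exactly when his bid reaches it. Truthful bidding is optimal at every price, for every non-decreasing utility.

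Conversely, take a risk-robust mechanism, and fix $i$ and the other bids. Let $h_a$ be the sub-probability measure of the price at which $i$ is served when he bids $a$. Let $x(a)$ be its total mass. For $\lambda>0$, put $G_\lambda(a)=\int e^{\lambda p}\,h_a(dp)$. Truthfulness for the utility $u(w)=1-e^{-\lambda w}$, at values $a<a'$, gives
$$e^{\lambda a}\big(x(a')-x(a)\big)\le G_\lambda(a')-G_\lambda(a)\le e^{\lambda a'}\big(x(a')-x(a)\big).$$
So $x$ is non-decreasing. Summing over finer and finer partitions of $[a,a']$ yields
$$G_\lambda(a')-G_\lambda(a)=\int_a^{a'}e^{\lambda t}\,dx(t)\qquad\text{for all }\lambda>0.$$
A finite signed measure of compact support is determined by these transforms. Hence $h_{a'}-h_a$ is a non-negative measure on $[a,a']$.

Write $V_i=\{a_1<a_2<\cdots\}$. Put $g_1=h_{a_1}$ and $g_l=h_{a_l}-h_{a_{l-1}}$ for $l>1$. When $i$ bids $a_j$ and is charged $p$, charge him $a_l$ instead with probability $(dg_l/dh_{a_j})(p)$, for $l\le j$. This does not lower his price, since $g_l$ is supported on $[0,a_l]$. He now pays $a_l$ with probability equal to the mass of $g_l$, for every $j\ge l$. Doing this for all buyers gives a lottery rule. ∎

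**Proof of Lemma 3.2.** The achievable vectors of left-hand sides form a polytope in the non-negative orthant. It is closed under decreasing coordinates, because buyers can be deleted from $S$ at random.

By the separating hyperplane theorem, it suffices to prove the following for all $c_i,d_i\ge0$. Give $i$ weight $d_i$ if $i\in D$, weight $c_i$ if $i\in I\setminus D$, and weight zero otherwise. Then the expected maximum weight of an independent set is at least $1-\gamma$ times the expected total weight.

Let $X_\theta$ be the set of buyers with weight above $\theta$. The greedy algorithm obtains $\int_0^\infty r(X_\theta)\,d\theta$, and the total weight is $\int_0^\infty|X_\theta|\,d\theta$. Each $X_\theta$ has the form $X=(I'\setminus D)\cup(J\cap D)$ for fixed sets $I'\subseteq I$ and $J$. So it suffices to show $\mathbf E\,\nu(X)\le\gamma\,\mathbf E|X|$, where $\nu(X)=|X|-r(X)$.

Partition the buyers into independent sets $B_1,\dots,B_K$. Starting from $I'$, add $J\cap D\cap B_k$ for $k=1,\dots,K$. Let $X'$ be the set just before step $k$. It is independent of $D\cap B_k$.

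Order $B_k\setminus X'$, and call an element *critical* if it is spanned by $X'$ together with all its predecessors. The number of critical elements is
$$|B_k\setminus X'|-r(X'\cup B_k)+r(X')\le r(X')\le|X'|.$$
When elements are added in this order, only critical ones can increase $\nu$, and each is added with probability at most $\eta$. Since $\nu$ is monotone and $\nu(I')=0$,
$$\mathbf E\,\nu(X)\le K\eta\,\big(|I'|+\mathbf E|J\cap D|\big)\le2K\eta\,\mathbf E|X|.$$
The last step uses $\mathbf E|I'\setminus D|\ge|I'|/2$. ∎

**Proof of Lemma 3.3.** We may assume that some value is positive. Let $C=8\epsilon^{-3}$ and
$$g(b)=\sum_i\max_{p\in V_i}q_i(p)\min\{p/b,1\}.$$
Start with $b$ equal to the smallest positive value in the supports, and double it until $g(b)\le2C$. This takes polynomially many steps. If no doubling is needed, let $\hat U=U$. Otherwise $g(b)\ge g(b/2)/2>C$, and we let
$$\hat U(x)=\min\{U(x),\ xU(b)/b\}.$$
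This function is linear below $b$ and equals $U$ above $b$.

*The optimum under $\hat U$.* Only the second case needs proof. Let the prices $p_i$ attain $g(b)$. Run an optimal lottery rule, and let $I$ be the set it serves. Independently, put each buyer in $D$ with probability $\eta=\epsilon^2/2$, and draw $S$ by Lemma 3.2, so that $\gamma=\epsilon$.

Keep the sales to buyers in $S\setminus D$, and offer $p_i$ to each $i\in S\cap D$. This is a lottery rule, with price probabilities
$$(1-\gamma)\big((1-\eta)\mu_i(p\mid v_{-i})+\eta\,\mathbf 1[p=p_i]\big).$$
Let $R'$ be its revenue. Conditioned on the original outcome, each original sale survives with probability at least $1-2\epsilon$. So (1) gives $\mathbf E\,U(R')\ge(1-2\epsilon)\mathrm{OPT}$.

The sum $\sum_{i\in D}\mathbf 1[v_i\ge p_i]\min\{p_i/b,1\}$ has mean $x=\eta g(b)>4/\epsilon$ and variance at most $x$. By Chebyshev's inequality, it is below $x/2$ with probability at most $\epsilon$. Its terms with $i\notin S$ have total mean $\epsilon x$, so they exceed $x/4$ with probability at most $4\epsilon$. Hence $R'\ge bx/4\ge b$ with probability at least $1-5\epsilon$.

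Since $\mathbf E\,U(R')\le\mathrm{OPT}$, it follows that $U(b)\le2\,\mathrm{OPT}$. Therefore
$$\mathbf E\,\hat U(R')\ge\mathbf E\,U(R')-5\epsilon\,U(b)\ge(1-12\epsilon)\mathrm{OPT}.$$

*The potential under $\hat U$.* Let $p_i'$ maximize $q_i(p)\hat U(p)$, and let $H=\{i:p_i'\ge b\}$. Buyers outside $H$ contribute zero in the first case, and at most $U(b)g(b)\le4C\,\mathrm{OPT}$ in the second.

We have $\sum_{i\in H}q_i(p_i')\le g(b)\le2C$. Invite each $i\in H$ independently with probability $1/(4C)$. Serve him at price $p_i'$ if he is the only invited buyer who accepts his price. This is a lottery rule with expected utility at least $\frac1{8C}\sum_{i\in H}q_i(p_i')U(p_i')$. So $H$ contributes at most $8C\,\mathrm{OPT}$, and the potential is at most $12C\,\mathrm{OPT}$. ∎

**Proof of Lemma 3.5.** Let $\zeta=\frac\beta2\sum_e|c_e|$. At most $2/\beta$ elements have $|c_e|>\zeta$. Enumerate which of them lie in an optimal solution, contract those, and delete the others. Let $S^*$ be the rest of that solution. As $U$ is non-decreasing, it suffices to list independent sets, one of which has $p(S)\ge p(S^*)$ and $c(S)\ge c(S^*)-2\zeta$.

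For $\lambda\ge0$, sort the elements by decreasing $\lambda p_e+c_e$, together with a marker of weight zero. Running the greedy algorithm up to the marker maximizes $\lambda p(S)+c(S)$. As $\lambda$ increases, the order changes through polynomially many swaps of adjacent entries, each made at a tie. One swap changes the greedy set by at most one deletion and one insertion.

Let $S_0,S_1,\dots$ be the resulting sets. The first maximizes $c$ and the last maximizes $p$. If $p(S_0)\ge p(S^*)$, take $S_0$. Otherwise choose $j$ with $p(S_j)<p(S^*)\le p(S_{j+1})$. Since $S_j$ is optimal for some $\lambda\ge0$, we have $c(S_j)\ge c(S^*)$. Thus $S_{j+1}$ has both properties. ∎

**Proof of Lemma 3.7.** If $Z=0$, take $\xi=1$. Otherwise, by continuity, there is an $h>0$ for which
$$\xi=\min\{(h-A)_+/Z,\ 1/\delta\}$$
has mean one. Let $\lambda\ge0$ be a supergradient of $U$ at $h$. Concavity gives
$$U(A+Y)\le U(\max\{A,h\})+\lambda\big(Y-(h-A)_+\big).$$
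Since $\mathbf E(h-A)_+\ge Z\ge\mathbf EY$, we get $\mathbf E\,U(A+Y)\le\mathbf E\,U(\max\{A,h\})$.

Finally, $A+\xi Z=\max\{A,h\}$ unless $\xi=1/\delta$. That event has probability at most $\delta$, and on it $\max\{A,h\}=h$. Hence
$$\mathbf E\,U(A+\xi Z)\ge\mathbf E\,U(\max\{A,h\})-\delta U(h)\ge(1-\delta)\,\mathbf E\,U(\max\{A,h\}),$$
which proves the lemma. ∎
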